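# Exact Distribution-Free Bounds for Kendall Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall functional principal component analysis replaces the covariance function by Kendall's τ function, and has been claimed to need no distributional assumption. We ask what Kendall's τ function determines when nothing is assumed. It does not determine the eigenfunctions of the covariance, but it does constrain its two robust competitors. If a subspace explains a share $\kappa$ of Kendall's τ function and a share $s$ of the spatial sign covariance, then $2s^3/(1+s)^2\le\kappa\le 1-2(1-s)^3/(2-s)^2$, and this region is exact. Along a single direction, Kendall's τ function and the spatial rank covariance fill a rescaled copy of the classical τ–ρ region, whose lower boundary remains valid for every subspace. Consequently, the leading Kendall eigenfunction is within 45° of the leading sign eigenfunction once its eigenvalue exceeds $8/9$, and within 45° of the leading rank eigenfunction once it exceeds $2/3$. Just below these thresholds, the eigenfunctions can be orthogonal.

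## 1 Introduction

Principal components computed from a covariance function are sensitive to heavy tails and outlying curves. A common remedy is to discard lengths and keep only directions. Locantore et al. (1999) and Gervini (2008) used the direction of each curve from the spatial median. This gives the spatial sign covariance, whose asymptotics were studied by Boente et al. (2019). The direction from one observation to another gives the Kendall's τ matrix of Choi and Marden (1998). Averaging that direction over the second observation gives the spatial rank covariance (Marden, 1999; Visuri et al., 2000).

The known relations among these operators rest on symmetry. For elliptical laws they share their eigenvectors (Marden, 1999; Visuri et al., 2000; Han and Liu, 2018), and the first two coincide (see Dürre et al., 2016). Zhong et al. (2021a) introduced Kendall's τ function for skewed longitudinal data. Their Theorem 1 asserts that it has the same eigenfunctions as the covariance for every distribution. The proof reverses the sign of one score difference while keeping the others fixed. This is legitimate for independent scores, but not for scores that are merely uncorrelated, and the assertion fails in general (Proposition 1 below). Wang et al. (2023) obtain the conclusion under a coordinate symmetry condition on pairwise differences.

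This leaves the question of what is true for every distribution. Can Kendall's method report that one component explains nearly everything, while the spherical method that it was designed to replace finds a different component?

For scalar rank correlations, questions of this kind are classical. Daniels (1950) and Durbin and Stuart (1951) bounded Spearman's ρ in terms of Kendall's τ, and Schreyer et al. (2017) found the exact region. The region for Kendall's τ and Blomqvist's β is given in Nelsen (2006), and further pairs have been settled recently (Ansari and Rockel, 2026; Ansari et al., 2026). These results concern bivariate copulas. They do not apply to the operators above, which depend on Euclidean angles, and we know of no earlier exact region for those operators.

This paper makes three contributions. First, we find the exact region between Kendall's τ function and the spatial sign covariance, for every subspace. It is the classical τ–β region under central symmetry, and skewness enlarges it. Second, we find the exact region between Kendall's τ function and the spatial rank covariance, both for single directions and for infinite-dimensional subspaces. The lower boundary comes from Razborov's (2008) theorem on triangles in graphs. The upper boundary for a direction comes from extending the inequality of Schreyer et al. (2017) to all bounded antisymmetric kernels. Third, we derive sharp eigenvalue thresholds above which the leading eigenfunctions of the methods cannot be orthogonal.

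## 2 Methodology

### 2.1 Three Robust Substitutes for the Covariance

Let $X$ be a random element of $H=L^2(\mathcal T)$, where $\mathcal T$ is a compact interval, and let $\widetilde X$ be an independent copy. Write $U(x)=x/\|x\|$, with $U(0)=0$. We identify kernels on $\mathcal T^2$ with operators on $H$. Our only assumption is the one needed to define Kendall's τ function.

**Assumption 1.** $P(X=\widetilde X)=0$. Equivalently, the law of $X$ has no atoms.

A spatial median $\theta$ minimizes $z\mapsto E(\|X-z\|-\|X\|)$. It exists, and it is unique unless $X$ is concentrated on a line (Kemperman, 1987). Under Assumption 1 it is characterized by
$$E\,U(X-\theta)=0. \tag{1}$$
The spatial rank of $x$ is $r(x)=E\,U(x-\widetilde X)$. Kendall's τ function, the spatial sign covariance and the spatial rank covariance are, respectively,
$$
\begin{aligned}
K&=E\{U(X-\widetilde X)\otimes U(X-\widetilde X)\},\\
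S&=E\{U(X-\theta)\otimes U(X-\theta)\},\\
R&=E\{r(X)\otimes r(X)\}.
\end{aligned}
$$
None requires moments, and $\operatorname{tr}K=\operatorname{tr}S=1$. If $X$ is concentrated on a line, every median lies on that line and gives the same $S$.

### 2.2 Explained Variation and Exact Regions

For an orthogonal projection $\Pi$, define
$$\kappa=\operatorname{tr}(\Pi K),\qquad s=\operatorname{tr}(\Pi S),\qquad \rho=3\operatorname{tr}(\Pi R).$$
Each method selects its first $L$ components by maximizing its own quantity over projections of rank $L$. The factor 3 makes $\rho=1$ when $X$ lies on a line in the range of $\Pi$.

We call a closed region for two of these quantities *exact* if it is the closure of the set of pairs obtained as $X$ varies subject to Assumption 1, with $\Pi$ fixed.

Two functions describe the boundaries. The first is
$$f(x)=\frac{2x^3}{(1+x)^2},\qquad 0\le x\le1,$$
which increases from $0$ to $1/2$. The second is given by $g(0)=0$ and
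$$g(x)=\min\Big\{\sum_ip_i^3:\ p\text{ is a finite probability vector with }\sum_ip_i^2=x\Big\},\qquad 0<x\le 1. \tag{2}$$
For $1/n\le x\le1/(n-1)$, the minimum is attained by $n-1$ equal masses and one further mass that is no larger, so that
$$g(x)=\frac{3x}{n}-\frac2{n^2}-\frac{n-2}{n^2\sqrt{n-1}}\,(nx-1)^{3/2}.$$
See Schreyer et al. (2017, Lemma 4.2). The function $g$ is continuous and increasing, and $g(x)=(3x-1)/2$ for $x\ge1/2$.

## 3 Theory

Assumption 1 is in force for all processes in this section. Proofs are in the Supplementary Material.

### 3.1 Comparison with the Covariance

**Proposition 1.** *Let $\Sigma=\sum_k\lambda_k\phi_k\otimes\phi_k$ be a covariance operator. Let $e$ be a unit vector in the span of finitely many $\phi_k$ with $\lambda_k>0$, and let $0<\varepsilon<1$. Then some mixture of two centered Gaussian processes has covariance $\Sigma$ and satisfies $\langle Ke,e\rangle\ge1-\varepsilon$.*

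Take $\lambda_1>\lambda_2>0$, $e=(\phi_1+\phi_2)/\sqrt2$ and $\varepsilon$ small. The leading eigenfunction of $K$ is then close to $e$, so it is not an eigenfunction of $\Sigma$. This is the familiar effect of contamination. It shows that a distribution-free theory must compare $K$ with other robust operators.

### 3.2 Comparison with the Spatial Sign Covariance

**Theorem 1.** *For every orthogonal projection $\Pi$,*
$$f(s)\le\kappa\le1-f(1-s). \tag{3}$$
*If $X-\theta$ and $\theta-X$ have the same law, then*
$$s^2/2\le\kappa\le1-(1-s)^2/2. \tag{4}$$
*For every $\Pi\ne0,I$, region (3) is exact, and region (4) is exact among centrally symmetric processes.*

With $\tau=2\kappa-1$ and $\beta=2s-1$, region (4) is the classical region for Kendall's τ and Blomqvist's β. Allowing skewness multiplies the lower boundary by $4s/(1+s)^2$, which changes its order at zero from quadratic to cubic.

**Remark 1.** The two operators do not play the same role in (3). If $\kappa$ is close to one, then so is $s$. In contrast, $s$ can approach one while $\kappa$ approaches $1/2$. In this sense a good fit by Kendall's criterion is the stronger statement.

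**Remark 2.** The proof of $\kappa\ge f(s)$ uses only (1) and allows atoms. It therefore applies to the empirical law of $N$ distinct curves whose spatial median is not one of them. The U-statistic estimator of $K$ (Zhong et al., 2021b) is $N/(N-1)$ times the empirical operator and has trace one. Applying the bound to $\Pi$ and $I-\Pi$ shows that (3) holds for the estimators in every such sample.

### 3.3 Comparison with the Spatial Rank Covariance

**Theorem 2.** *For every orthogonal projection $\Pi$,*
$$g(\kappa)\le\rho\le3\kappa/2. \tag{5}$$
*If $\Pi$ has rank one, then*
$$g(\kappa)\le\rho\le1-g(1-\kappa). \tag{6}$$
*Region (6) is exact for every $\Pi$ of rank one, and region (5) is exact for every $\Pi\ne I$ of infinite rank. If $\Pi$ has finite rank $L\ge2$, the lower bound in (5) is sharp for all $\kappa$, and every point of (5) with $\kappa\le L/(L+1)$ is a limit of attainable pairs.*

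The upper bound in (5) is a standard consequence of Hoeffding's (1948) decomposition. The substance lies in the other two bounds. After the change of scale $x\mapsto2x-1$ in both coordinates, (6) is precisely the τ–ρ region of Schreyer et al. (2017), with its infinitely many arcs. Its upper boundary is a case of the following general inequality.

**Theorem 3.** *Let $Z$ and $\widetilde Z$ be independent and identically distributed in any measurable space. Let $y$ be measurable, with $y(z,z')=-y(z',z)$ and $|y|\le1$. Put*
$$A=E\{y(Z,\widetilde Z)^2\},\qquad B=E\big([E\{y(Z,\widetilde Z)\mid Z\}]^2\big).$$
*Then $3B\le1-g(1-A)$.*

**Remark 3.** Let $Z$ be bivariate with continuous margins, and take
$$y(z,z')=\{\operatorname{sign}(z_1-z_1')+\operatorname{sign}(z_2-z_2')\}/2.$$
Then $2A-1$ is Kendall's τ and $6B-1$ is Spearman's ρ. Theorem 3 and its mirror image thus contain the main inequality of Schreyer et al. (2017). Their proof is an induction over permutations. Ours must allow $y$ to take all values in $[-1,1]$, and it uses first-order optimality conditions instead.

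### 3.4 Eigenvalues and Eigenfunctions

Let $\lambda_k^*$, $\lambda_k^S$ and $\lambda_k^R$ be the eigenvalues of $K$, $S$ and $R$ in decreasing order. Let $\phi_k^*$ be the eigenfunctions of $K$, and let $\Pi_L$ project onto the first $L$ of them.

**Corollary 1.** *For every $k$,*
$$f(\lambda_k^S)\le\lambda_k^*\le1-f(1-\lambda_k^S),\qquad g(\lambda_k^*)\le3\lambda_k^R\le1-g(1-\lambda_k^*).$$
*If $\sum_{k>L}\lambda_k^*\le\varepsilon\le1/2$, then*
$$E\,\frac{\|(I-\Pi_L)(X-\theta)\|^2}{\|X-\theta\|^2}\le f^{-1}(\varepsilon). \tag{7}$$

Zhong et al. (2021a) asked whether the eigenvalues of $K$ can be used to choose the number of components. Inequality (7) gives such a rule a distribution-free guarantee on the relative reconstruction error of the curves.

Write $\mathrm{Angle}_S$ and $\mathrm{Angle}_R$ for the angles, in $[0,\pi/2]$, between $\phi_1^*$ and the leading eigenfunctions of $S$ and $R$.

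**Theorem 4.** *Let $0<\varepsilon<1/2$, and consider the processes with $\lambda_1^*\ge1-\varepsilon$.*

*(a) If $\varepsilon<1/9$, then $\lambda_1^S$ is simple and $\sin^2\mathrm{Angle}_S\le f^{-1}(\varepsilon)<1/2$. If $\varepsilon>1/9$, some such process has $\lambda_1^S$ simple and $\mathrm{Angle}_S=\pi/2$. Among centrally symmetric processes, the same statements hold with threshold $1/8$ and bound $\sqrt{2\varepsilon}$.*

*(b) If $\varepsilon<1/3$, then $\lambda_1^R$ is simple and $\sin^2\mathrm{Angle}_R\le3\varepsilon/2<1/2$. If $\varepsilon>1/3$, some such process has $\lambda_1^R$ simple and $\mathrm{Angle}_R=\pi/2$.*

*(c) As $\varepsilon\to0$, the supremum of $\mathrm{Angle}_S$ over all such processes has exact order $\varepsilon^{1/3}$.*

## 4 Extremal Examples

Fix unit vectors $e$ and $e'$ with $\Pi e=e$ and $\Pi e'=0$. The boundaries are approached by processes of the form
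$$X=X_0+\eta\,\xi\,w, \tag{8}$$
where $X_0$ takes finitely many values, $\xi$ is an independent uniform variable on $[-1,1]$, and $w$ is a unit vector. Below, $0<x<1$ and $p$ is a finite probability vector. Limits are taken as $\eta\to0$ and then $\delta\to0$, and they are justified by Lemma 1.

- **Case 1.** $X_0=\delta e$ with probability $x/(1+x)$, and $X_0=\pm\sqrt{1-x^2}\,e'-xe$ with probability $1/\{2(1+x)\}$ each. With $w=e'$, we get $(s,\kappa)\to(x,f(x))$.
- **Case 2.** $X_0=\pm\delta e$ with probability $x/2$ each, and $X_0=\pm e'$ with probability $(1-x)/2$ each. With $w=e'$, we get $(s,\kappa)\to(x,x^2/2)$.
- **Case 3.** $X_0=ie'$ with probability $p_i$. With $w=e$, we get $(\kappa,\rho)\to(\sum p_i^2,\sum p_i^3)$.
- **Case 4.** $X_0=ie$ with probability $p_i$. With $w=e'$, we get $(\kappa,\rho)\to(1-\sum p_i^2,1-\sum p_i^3)$.
- **Case 5.** With probability $p_i$, $X_0$ is the $i$th vertex of a regular simplex with unit edges in the range of $\Pi$. With $w=e'$, we get $\kappa\to1-\sum p_i^2$ and $\rho-3\kappa/2\to0$.

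Case 1 explains the cubic boundary. A group of mass about $x$ sits very close to the median, in direction $e$, and contributes about $x$ to $s$. The other curves balance it in (1) by tilting through an angle of about $x$. Only pairs with exactly one member in the group contribute to $\kappa$. They have probability about $2x$, and each contributes about $x^2$.

Table 1 evaluates the sharp bounds.

**Table 1.** Infimum of $s$ and of $\rho$ for a given Kendall share $\kappa$.

| $\kappa$ | $s$, all laws | $s$, centrally symmetric laws | $\rho$, all laws |
|---|---|---|---|
| 0.80 | 0.353 | 0.368 | 0.700 |
| 0.90 | 0.522 | 0.553 | 0.850 |
| 0.95 | 0.641 | 0.684 | 0.925 |
| 0.99 | 0.808 | 0.859 | 0.985 |

## 5 Conclusion and Discussion

Without distributional assumptions, Kendall's τ function need not recover the Karhunen–Loève basis. It does control the sign and rank covariances, to the extent described by Theorems 1 and 2.

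Three questions remain open. First, for finite rank $L\ge2$ and $\kappa>L/(L+1)$, we have not determined the upper boundary for $\rho$. Second, when the scores are independent, $K$ is diagonal in the Karhunen–Loève basis, and Theorem 4 bounds the bias that skewness causes in the other two methods. Our sharpness statements do not cover this smaller class. Third, we have compared the operators in pairs, and the joint region of $(s,\kappa,\rho)$ is unknown.

## A Supplementary Material

### A.1 Proof of Proposition 1

Choose $c>0$ so small that $\Sigma-c\,e\otimes e$ is positive semidefinite and nonzero, and put $q=\varepsilon/2$. With probability $1-q$, draw $X$ from the centered Gaussian law with covariance $c\,e\otimes e/(1-q)$. Otherwise, draw it from the centered Gaussian law with covariance $(\Sigma-c\,e\otimes e)/q$.

The mixture has no atoms and has covariance $\Sigma$. With probability at least $(1-q)^2\ge1-\varepsilon$, we have $U(X-\widetilde X)=\pm e$. ∎

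### A.2 Proof of Theorem 1

**Lemma 1.** *In (8), let $X_0$ take distinct values $x_i$ with probabilities $p_i>0$. Define $K(X_0)$ and $R(X_0)$ using $U(0)=0$. Then $X$ satisfies Assumption 1 for $\eta>0$, and as $\eta\to0$,*
$$K\to K(X_0)+\sum_ip_i^2\,w\otimes w,\qquad R\to R(X_0)+\frac13\sum_ip_i^3\,w\otimes w.$$
*If the $x_i$ are nonzero and not collinear, and $E\,U(X_0)=0$, then also $S\to E\{U(X_0)\otimes U(X_0)\}$.*

*Proof.* The law of $X$ has no atoms because that of $\xi$ has none. All the vectors involved lie in the finite-dimensional span of $w$ and the $x_i$. By (1), this includes $\theta$.

If $X_0\ne\widetilde X_0$, then $U(X-\widetilde X)\to U(X_0-\widetilde X_0)$. Otherwise, $U(X-\widetilde X)=\operatorname{sign}(\xi-\widetilde\xi)w$. This gives the limit of $K$. It also gives $r(X)\to E\,U(x_i-\widetilde X_0)+p_i\xi w$ on $\{X_0=x_i\}$. The limit of $R$ follows because $E\xi=0$ and $E\xi^2=1/3$.

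Under the additional conditions, $z\mapsto E\|X_0-z\|$ is coercive and strictly convex, with its minimum at $0$. It differs from $E\|X-z\|$ by at most $\eta$. Hence $\theta\to0$, and bounded convergence gives the limit of $S$. ∎

*Proof of Theorem 1.* Translate so that $\theta=0$. Write $\Pi U(X)=a\omega$, where $a\in[0,1]$ and $\|\omega\|=1$. When $a=0$, take $\omega$ to be a fixed unit vector. Then
$$E(a^2)=s,\qquad E(a\omega)=0.$$
Define $\widetilde a$ and $\widetilde\omega$ from $\widetilde X$ in the same way, and put $d=(1-\langle\omega,\widetilde\omega\rangle)/2\in[0,1]$.

**(1) Removing the lengths.** For $u,v\ge0$,
$$\|u\omega-v\widetilde\omega\|^2=(u-v)^2+4uvd\ge(u+v)^2d.$$
Taking $u=a\|X\|$ and $v=\widetilde a\|\widetilde X\|$ gives
$$\|\Pi(X-\widetilde X)\|^2\ge\min(a,\widetilde a)^2\,d\,(\|X\|+\|\widetilde X\|)^2\ge\min(a,\widetilde a)^2\,d\,\|X-\widetilde X\|^2.$$
Since $d=0$ whenever $X=\widetilde X$, it follows that
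$$\kappa\ge E\{\min(a,\widetilde a)^2d\}. \tag{9}$$

**(2) A change of measure.** We may assume $s>0$. Put $m=E(a)/2>0$. Because $E(\widetilde a\widetilde\omega)=0$, we have $E(\widetilde ad\mid X)=m$. Therefore $a\widetilde ad/(2m^2)$ is the density of a probability measure $Q$ with respect to the law of $(X,\widetilde X)$. Under $Q$, both $a$ and $\widetilde a$ are positive, and for nonnegative $\psi$,
$$E_Q\,\psi(a)=E_Q\,\psi(\widetilde a)=\frac{E\{a\psi(a)1_{\{a>0\}}\}}{2m}. \tag{10}$$

Let $b=\min(a,\widetilde a)/\max(a,\widetilde a)$ and $\bar b=E_Qb\in(0,1]$. Then (9) reads
$$\kappa\ge2m^2\bar b. \tag{11}$$
Since $\max(a,\widetilde a)\le1$, we have $a+\widetilde a\le1+b$ and $1/a+1/\widetilde a\ge1+1/b$. By (10) and Jensen's inequality,
$$\frac sm=E_Q(a+\widetilde a)\le1+\bar b,\qquad \frac1m\ge E_Q\Big(\frac1a+\frac1{\widetilde a}\Big)\ge1+\frac1{\bar b}.$$
Together these give $s\le m(1+\bar b)\le\bar b$. The function $t/(1+t)^2$ increases on $[0,1]$, so (11) yields
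$$\kappa\ge\frac{2s^2\bar b}{(1+\bar b)^2}\ge\frac{2s^3}{(1+s)^2}=f(s).$$
For later use, note that $\bar b\ge m$ and (11) also give
$$E\|\Pi U(X-\theta)\|=2m\le(4\kappa)^{1/3}, \tag{12}$$
which holds trivially when $s=0$.

If $X$ is centrally symmetric, replacing $\widetilde X$ by $-\widetilde X$ shows that $E\{\min(a,\widetilde a)^2\langle\omega,\widetilde\omega\rangle\}=0$. Then (9) gives
$$\kappa\ge E\{\min(a,\widetilde a)^2\}/2\ge E(a^2\widetilde a^2)/2=s^2/2.$$
The upper bounds in (3) and (4) are the lower bounds applied to $I-\Pi$.

**(3) Exactness.** In Case 1, $E\,U(X_0)=0$. By Lemma 1, the limits are
$$s\to\frac{x}{1+x}+\frac{x^2}{1+x}=x,\qquad \kappa\to2\cdot\frac x{1+x}\cdot\frac1{1+x}\cdot x^2=f(x).$$
Case 2 is centrally symmetric, with $s\to x$ and $\kappa\to2(x/2)^2$. Interchanging $e$ and $e'$ in these constructions gives the upper boundaries.

To fill the regions, take any $X$ satisfying Assumption 1 and put $X_t=\exp(t\zeta)(X-\theta)$ for $t\ge0$, where $\zeta$ is independent and uniform on $[0,1]$. The process $X_t$ has no atoms, has median $0$, and has the same $S$ as $X$. It is centrally symmetric if $X$ is.

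Its value of $\kappa$ is continuous in $t$. As $t\to\infty$, $U(X_t-\widetilde X_t)$ tends to $U(X-\theta)$ on $\{\zeta>\widetilde\zeta\}$ and to $-U(\widetilde X-\theta)$ on $\{\zeta<\widetilde\zeta\}$. Hence $\kappa\to s$. So the segment from any attainable $(s,\kappa)$ to $(s,s)$ lies in the closure of the attainable set. Both regions contain the diagonal, so this proves exactness. ∎

### A.3 Proofs of Theorem 2 and Theorem 3

We use the usual formula for the variance of mid-ranks. For a probability vector $q$, put $M_l=\sum_{j<l}q_j-\sum_{j>l}q_j$. Then
$$3\sum_lq_lM_l^2=1-\sum_lq_l^3. \tag{13}$$
Indeed, cut $[-1,1]$ into consecutive intervals of lengths $2q_l$. Their midpoints are the $M_l$, so the second moment $1/3$ of the uniform law equals $\sum_lq_l(M_l^2+q_l^2/3)$.

*Proof of Theorem 3.*

**(1) Reduction to a finite problem.** The kernel $y$ is an $L^2$ limit of its averages over products of cells of finite partitions. Averaging preserves antisymmetry and the bound $|y|\le1$, and $A$ and $B$ are continuous in $L^2$. It is therefore enough to treat a probability vector $p$ of length $n$ and an antisymmetric matrix $(y_{ij})$ with entries in $[-1,1]$. In that setting,
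$$A=\sum_{i,j}p_ip_jy_{ij}^2,\qquad B=\sum_ip_ir_i^2,\qquad r_i=\sum_jp_jy_{ij}.$$

The function $h_0(x)=\{1-g(1-x)\}/3$ is continuous and increasing on $[0,1]$. It is thus a uniform limit of continuously differentiable functions $h\ge h_0$ with $h'>0$. Fix such an $h$, and let $(p,y)$ maximize $B-h(A)$ over the compact set of admissible pairs. It suffices to show that $B\le h_0(A)$ at this maximizer. Delete the indices with $p_i=0$, and put
$$\lambda=h'(A)>0,\qquad z_i=r_i/(2\lambda).$$

**(2) First-order conditions.** Let $c(t)=\max\{-1,\min(t,1)\}$ and $C(t)=tc(t)-c(t)^2/2$, so that $C'=c$.

For $i<j$, vary $y_{ij}$ together with $y_{ji}=-y_{ij}$. The derivative of $B-h(A)$ is $4\lambda p_ip_j(z_i-z_j-y_{ij})$. Optimality on $[-1,1]$ therefore forces
$$y_{ij}=c(z_i-z_j)\quad\text{for all }i,j. \tag{14}$$

The derivative of $B-h(A)$ with respect to $p_i$ is
$$r_i^2-2\sum_jp_jr_jy_{ij}-2\lambda\sum_jp_jy_{ij}^2=2\sum_jp_j(r_i-r_j)y_{ij}-2\lambda\sum_jp_jy_{ij}^2-r_i^2.$$
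By (14), this equals $4\lambda G(z_i)$, where
$$G(t)=\sum_jp_jC(t-z_j)-\lambda t^2.$$
All $p_i$ are positive, so these derivatives are equal. Thus $G(z_i)$ does not depend on $i$. Moreover,
$$G'(z_i)=r_i-2\lambda z_i=0.$$
Finally, let $\nu$ be the law that places mass $p_j$ at $z_j$ for each $j$. The function $G'$ is continuous and piecewise linear, and outside a finite set
$$G''(t)=\nu([t-1,t+1])-2\lambda.$$

**(3) The support of $\nu$ splits into blocks.** Let $\alpha$ be a support point such that $(\alpha-1,\alpha)$ contains no support point. The smallest support point has this property. Let $\beta$ be the largest support point in $[\alpha,\alpha+1]$. We claim that $(\beta,\beta+1)$ contains no support point.

By the choice of $\beta$, there is none in $(\beta,\alpha+1]$. This settles the case $\beta=\alpha$.

Suppose $\beta>\alpha$. For $t\in(\alpha,\beta)$ we have $t-1\in(\alpha-1,\alpha)$, so $\nu([t-1,t+1])=\nu([\alpha,t+1])$. This is nondecreasing in $t$, and hence $G'$ is convex on $[\alpha,\beta]$. It vanishes at both endpoints, so it is nonpositive there. Its integral is $G(\beta)-G(\alpha)=0$, so it vanishes identically. Thus $\nu([\alpha,t+1])$ is constant on $(\alpha,\beta)$, and there is no support point in $(\alpha+1,\beta+1)$. The claim follows.

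The next support point after $\beta$, if there is one, again has the property required of $\alpha$. Repeating the argument divides the support into consecutive blocks of diameter at most one, separated by distances of at least one.

**(4) Evaluating $A$ and $B$.** Let block $l$ have mass $q_l$, conditional mean $\bar z_l$ and conditional variance $v_l$. The bound on its diameter gives $v_l\le1/4$. By (14), $y_{ij}=z_i-z_j$ within a block, and $y_{ij}=\operatorname{sign}(z_i-z_j)$ between blocks. Hence $r_i=M_l+q_l(z_i-\bar z_l)$ in block $l$. Using (13),
$$1-A=\sum_lq_l^2(1-2v_l),\qquad 1-3B=\sum_lq_l^3(1-3v_l).$$

Write $v_l=t_l(1-t_l)$ with $t_l\in[0,1]$, and split each $q_l$ into $q_lt_l$ and $q_l(1-t_l)$. The resulting probability vector has sum of squares $1-A$ and sum of cubes $1-3B$. By (2), $1-3B\ge g(1-A)$, that is, $B\le h_0(A)$. ∎

The lower bound in Theorem 2 needs a geometric inequality and a result from extremal graph theory.

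**Lemma 2.** *For distinct $x_1,x_2,x_3\in H$, put $U_1=U(x_2-x_3)$, $U_2=U(x_3-x_1)$, $U_3=U(x_1-x_2)$ and $V=U_1+U_2+U_3$. Then, for every orthogonal projection $\Pi$,*
$$1-\|\Pi V\|^2\ge\prod_{i=1}^3\big(1-\|\Pi U_i\|^2\big).$$

*Proof.* Let $\|v\|\le1$ and $y_i=\langle U_i,v\rangle$. We first show that
$$1-(y_1+y_2+y_3)^2\ge\prod_{i=1}^3(1-y_i^2). \tag{15}$$
If $\ell_i>0$ are the side lengths of the triangle, then $\sum\ell_iy_i=0$. After relabeling, and changing all signs if necessary, we have $0\le y_1\le y_2$. Since $\ell_3\le\ell_1+\ell_2$, the number $-y_3=(\ell_1y_1+\ell_2y_2)/\ell_3$ lies in $[y_1,1]$.

The function
$$D(z)=1-(y_1+y_2-z)^2-(1-y_1^2)(1-y_2^2)(1-z^2)$$
is concave, because its coefficient of $z^2$ is nonpositive. At the endpoints,
$$D(1)=1-(y_1+y_2-1)^2\ge0,\qquad D(y_1)=(1-y_2^2)\{1-(1-y_1^2)^2\}\ge0.$$
So $D(-y_3)\ge0$, which is (15). In particular, $|\langle V,v\rangle|\le1$ for all such $v$, and hence $\|V\|\le1$.

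The $U_i$ lie in a two-dimensional subspace. On it, the quadratic form $\|\Pi x\|^2$ has both eigenvalues in $[0,1]$. If $\mu$ is the smaller one, then on this subspace
$$\|\Pi x\|^2=\mu\|x\|^2+(1-\mu)\langle x,v\rangle^2$$
for some $v$ with $\|v\|\le1$. Using $\|V\|\le1$ and (15),
$$1-\|\Pi V\|^2\ge(1-\mu)\big(1-\langle V,v\rangle^2\big)\ge(1-\mu)^3\prod_i\big(1-\langle U_i,v\rangle^2\big)=\prod_i\big(1-\|\Pi U_i\|^2\big).\qquad∎$$

**Lemma 3** (Razborov, 2008; for the kernel form see Lovász, 2012, Section 16.3). *Let $X_1,X_2,X_3$ be independent and identically distributed, and let $W$ be a symmetric measurable kernel with values in $[0,1]$. If $E\,W(X_1,X_2)=1-x$, then*
$$E\{W(X_1,X_2)W(X_2,X_3)W(X_3,X_1)\}\ge1-3x+2g(x).$$

This is the statement that complete multipartite graphs minimize the triangle density at a given edge density. Parts of relative sizes $p_i$ give edge density $1-\sum p_i^2$ and triangle density $1-3\sum p_i^2+2\sum p_i^3$.

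*Proof of Theorem 2.*

**(1) The inequalities.** Form $U_i$ and $V$ from three independent copies of $X$. For $i\ne j$, conditioning on the vertex shared by $U_i$ and $U_j$ gives
$$E\langle\Pi U_i,\Pi U_j\rangle=-E\|\Pi r(X)\|^2=-\rho/3.$$
Therefore
$$E\|\Pi V\|^2=3\kappa-2\rho.$$
This is a spatial form of the count of circular triads in Kendall and Babington Smith (1940), and it gives $\rho\le3\kappa/2$.

Now apply Lemma 2, and then Lemma 3 with $W(x,x')=1-\|\Pi U(x-x')\|^2$. We obtain
$$1-3\kappa+2\rho\ge E\prod_i\big(1-\|\Pi U_i\|^2\big)\ge1-3\kappa+2g(\kappa),$$
so $\rho\ge g(\kappa)$.

If $\Pi=e\otimes e$, apply Theorem 3 to $y(x,x')=\langle U(x-x'),e\rangle$. Here $A=\kappa$ and $3B=\rho$, which gives the upper bound in (6).

**(2) The boundaries.** The limits in Cases 3 and 4 follow from Lemma 1 and (13). Choosing $p$ to attain the minimum in (2) gives the curves $\rho=g(\kappa)$ and $\rho=1-g(1-\kappa)$.

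In Case 5, $U(X_0-\widetilde X_0)=X_0-\widetilde X_0$. Hence
$$\kappa\to E\|X_0-\widetilde X_0\|^2=1-\sum p_i^2,\qquad \rho\to3E\|X_0-EX_0\|^2=\tfrac32\Big(1-\sum p_i^2\Big).$$
A subspace of dimension $L$ contains such a simplex with $L+1$ vertices, and then $1-\sum p_i^2$ covers $[0,L/(L+1)]$. If $\Pi$ has infinite rank, $L$ is arbitrary.

**(3) The interior.** Fix $x\in(0,1)$. Let $P_0$ and $P_1$ be laws from part (2) whose pairs $(\kappa,\rho)$ are close to the lower and upper boundary points above $x$. Both live in a subspace spanned by $e'$ and finitely many vectors from the range of $\Pi$, including $e$. By adding a small independent Gaussian vector, we may assume that both have densities on this subspace. By bounded convergence, this changes $(\kappa,\rho)$ as little as we wish.

For $t\in[0,1]$ and $\gamma>0$, draw $X$ from $(1-t)P_0+tP_1$. Let $\kappa(t,\gamma)$ and $\rho(t,\gamma)$ be the values for the process $\gamma\Pi X+(I-\Pi)X$. Both are jointly continuous. The two components of $X-\widetilde X$ are almost surely nonzero, so $\kappa(t,\cdot)$ increases strictly from $0$ to $1$. Hence there is a unique $\gamma(t)$, continuous in $t$, such that
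$$\kappa(t,\gamma(t))=(1-t)\kappa(0,1)+t\kappa(1,1),$$
and $\gamma(0)=\gamma(1)=1$. Along this path $\kappa$ stays close to $x$, while $\rho$ takes every value between $\rho(0,1)$ and $\rho(1,1)$. Taking closures completes the proof. ∎

### A.4 Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* For a positive compact operator $T$, the $k$th eigenvalue is the maximum, over $k$-dimensional subspaces, of the minimum of $\langle Te,e\rangle$ over unit vectors $e$ in the subspace. Inequalities (3) and (6) hold for every $\Pi=e\otimes e$, and their boundary functions are continuous and increasing. They therefore pass to the eigenvalues. For (7), apply (3) to $I-\Pi_L$. ∎

**Lemma 4.** *Let $T$ be a positive trace-class operator and $\phi$ a unit vector. Suppose that $\alpha=\langle T\phi,\phi\rangle$ exceeds $\beta=\operatorname{tr}T-\alpha$. Then the largest eigenvalue of $T$ is simple. The angle $\psi$ between its eigenfunction and $\phi$ satisfies*
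$$\sin^2\psi\le\frac{\beta}{\alpha+\beta},\qquad \tan2\psi\le\frac{2\|T\phi-\alpha\phi\|}{\alpha-\beta}.$$

*Proof.* The largest eigenvalue is at least $\alpha>\operatorname{tr}T/2$, so it is simple. Write its eigenfunction as $\cos\psi\,\phi+\sin\psi\,\chi$, with $\chi$ a unit vector orthogonal to $\phi$. This is also the leading eigenvector of the compression of $T$ to the span of $\phi$ and $\chi$.

That $2\times2$ matrix has diagonal entries $\alpha$ and $\beta'\le\beta$. Its off-diagonal entry $\gamma$ satisfies $|\gamma|\le\|T\phi-\alpha\phi\|$ and $|\gamma|\le\sqrt{\alpha\beta}$. Since $\alpha>\beta'$, we have $\psi<\pi/4$ and $\tan2\psi=2|\gamma|/(\alpha-\beta')$. This gives the second bound. It also gives $\tan2\psi\le2\sqrt{\alpha\beta}/(\alpha-\beta)$, which is equivalent to $\tan^2\psi\le\beta/\alpha$ and hence to the first bound. ∎

*Proof of Theorem 4.*

**(1) Upper bounds.** Take $\Pi=I-\phi_1^*\otimes\phi_1^*$, so that $\kappa\le\varepsilon$. If $\varepsilon<1/9=f(1/2)$, Theorem 1 gives $s\le f^{-1}(\varepsilon)<1/2$. Apply Lemma 4 to $T=S$, with $\alpha=1-s$ and $\beta=s$. This gives the bound in (a). Under central symmetry, use $s\le\sqrt{2\varepsilon}$ instead.

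For (b), Theorem 2 gives
$$\langle R\phi_1^*,\phi_1^*\rangle\ge\frac{g(1-\varepsilon)}3=\frac13-\frac\varepsilon2,\qquad \operatorname{tr}(\Pi R)\le\frac\varepsilon2.$$
When $\varepsilon<1/3$, Lemma 4 applies to $T=R$ and yields $\sin^2\mathrm{Angle}_R\le3\varepsilon/2$.

For (c), inequality (12) gives $\|\Pi S\phi_1^*\|\le E\|\Pi U(X-\theta)\|\le(4\varepsilon)^{1/3}$. By Lemma 4, for $\varepsilon<1/9$,
$$\tan(2\,\mathrm{Angle}_S)\le\frac{2(4\varepsilon)^{1/3}}{1-2f^{-1}(\varepsilon)}.$$

**(2) Sharpness of the thresholds.** The laws in Cases 1, 2 and 4 lie in the plane spanned by $e$ and $e'$, and they are invariant under the reflection $e'\mapsto-e'$. Their operators $K$, $S$ and $R$ are therefore diagonal in the basis $(e,e')$.

If $\varepsilon>1/9$, take Case 1 with $x>1/2$ and $f(x)<\varepsilon$. For suitably small $\delta$ and $\eta$, the leading eigenfunction of $K$ is $e'$, with eigenvalue above $1-\varepsilon$. The leading eigenfunction of $S$ is $e$, with eigenvalue above $1/2$. Case 2 gives the same conclusion for symmetric processes when $\varepsilon>1/8$.

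If $\varepsilon>1/3$, take Case 4 with two masses such that $\varepsilon'=2p_1p_2\in(1/3,\varepsilon)$. Then
$$K\to\operatorname{diag}(\varepsilon',1-\varepsilon'),\qquad 3R\to\operatorname{diag}(3\varepsilon'/2,\,1-3\varepsilon'/2).$$
For small $\eta$, the leading eigenfunctions are $e'$ and $e$, respectively.

**(3) The lower bound in (c).** For small $\varepsilon$, put $\sigma=(\varepsilon/2)^{1/3}$ and $u=\sigma/\{\sqrt2(1-\sigma)\}$. In (8), take $w=e'$. Let $X_0=\delta(e+e')$ with probability $\sigma$, and let $X_0=\pm\sqrt{1-u^2}\,e'-ue$ with probabilities $q_\pm$, where
$$q_++q_-=1-\sigma,\qquad q_--q_+=\frac{\sigma}{\sqrt{2(1-u^2)}}.$$
Then $E\,U(X_0)=0$. By Lemma 1, as $\eta\to0$ and then $\delta\to0$,
$$\langle Ke,e\rangle\to2\sigma(1-\sigma)u^2=\frac{\sigma^3}{1-\sigma}<\varepsilon,\qquad \langle Se,e'\rangle\to\frac\sigma2+\frac{u\sigma}{\sqrt2}>\frac\sigma2.$$

Fix $\delta$ and $\eta$ for which $\langle Ke,e\rangle<\varepsilon$ and $\langle Se,e'\rangle>\sigma/2$. Then $\lambda_1^*\ge1-\varepsilon$, and by Lemma 4 the angle between $\phi_1^*$ and $e'$ is at most $\arcsin\sqrt\varepsilon$.

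Let $\psi$ be the angle between $e'$ and the leading eigenfunction of $S$. Since $S$ acts in a plane,
$$\sigma/2<\langle Se,e'\rangle=(\lambda_1^S-\lambda_2^S)\sin\psi\cos\psi\le\psi.$$
Hence $\mathrm{Angle}_S\ge\frac12(\varepsilon/2)^{1/3}-\arcsin\sqrt\varepsilon$, which is of order $\varepsilon^{1/3}$. ∎
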